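\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Exact conditions for exponential consensus of Lipschitz agents on time scales with bounded graininess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study first-order agents with a fixed undirected graph and a time-dependent gain on time scales with bounded graininess. The leader-following model reaches uniform exponential consensus for every nonlinear term with a given Lipschitz constant if and only if its linear modes grow at most exponentially and satisfy a Hardy inequality with one common weight. For a bounded gain and identical agents of unrestricted dimension, we find the exact threshold for the Lipschitz constant over all networks, with or without a leader, whose spectrum lies in $[a,b]\subset(0,\infty)$. The same inequality decides, but the weight may now be a discrete Bernstein function of the eigenvalue. The worst networks are built from error-correcting codes. It follows that making the agents identical raises the worst-case threshold by a factor of at most $(b/a)^{1/4}$. An example shows that this exponent is sharp.
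\end{abstract}

\section{Introduction}
Our goal is to determine when Lipschitz agents reach consensus on a time scale with bounded graininess. We look for conditions that are both necessary and sufficient. Right-dense and right-scattered points may be mixed in any way, the gain may change sign, and single steps may amplify the error.

Consensus models go back at least to DeGroot \cite{DG} in 1974. In 1995, Wu and Chua \cite{WC} proved global synchronization of identical systems by Lyapunov functions that are sums of squared distances between agents. In 1998, Pecora and Carroll \cite{PC} reduced local synchronization to one linear equation for each eigenvalue of the graph. In 2019, Ostaszewska, Schmeidel and Zdanowicz \cite{OSZ} asked for conditions that give leader-following consensus on any time scale. They obtained sufficient ones from the Gr\"onwall inequality, assuming that every linear mode contracts at every step. Russo and Wirth \cite{RW} later gave sufficient conditions for stability on time scales in terms of matrix measures.

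The closest work on necessity belongs to robust control. In 1989, Hinrichsen, Ilchmann and Pritchard \cite{HIP} bounded the stability radius of a time-varying system by an input--output norm, and improved the bound by scalar changes of variables. Our weighted inequality is a test of that type. Such scaled tests are exact for time-invariant systems under time-varying perturbations with memory \cite{MT}, for operator-valued perturbations \cite{BGH}, and for positive time-invariant systems \cite{CS}. In general they can miss by an unbounded factor, as Treil \cite{Tr} showed. Our separation argument follows the method of \cite{MT}. Diagonally dominant multipliers for repeated nonlinearities appear in \cite{DA}, and functions that preserve Stieltjes matrices were described in \cite{MW}.

Theorem~\ref{T1} below replaces the sufficient conditions of \cite{OSZ} by a characterization of uniform exponential consensus for the same equation. Theorem~\ref{T2}, the main result, concerns identical agents. It is a global counterpart of the test of \cite{PC}: there is one scalar inequality for each eigenvalue, and no criterion that uses only the spectral interval and is valid in every dimension can give a larger threshold. To our knowledge both theorems are new also for $\T=\mathbb N_0$. Example~\ref{E1} shows that the linearized test, the test for identical agents and the test for a general nonlinear term can give three different orders of magnitude.

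For the calculus on time scales we refer to \cite{BP1,BP2}, and for absolutely continuous functions on them to \cite{CV}.

\section{Mathematical model of the agents' dynamics}
Measurability and ``almost everywhere'' refer to the Lebesgue $\Delta$-measure, and $\int_s^t$ is the integral over $[s,t)\cap\T$. Solutions are locally Lipschitz and satisfy their equation almost everywhere. They are considered forward in time only, so regressivity is not needed. All vector norms are Euclidean, and $\one=(1,\dots,1)^T$.

The first model is that of \cite{OSZ}. The leader has a given continuous trajectory $x_0\colon\T\to\R$, the state of the agents is $x\in\R^N$, and the error $\varepsilon=x-x_0\one$ satisfies
\begin{equation}\label{m1}
\varepsilon^\Delta=F(t,x)-F(t,x_0\one)-\gamma(t)B\varepsilon .
\end{equation}
Here $\gamma\colon\T\to\R$ is the gain and $B$ is a real symmetric matrix.

In the second model all agents have the same dynamics $f\colon\T\times\R^d\to\R^d$:
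\begin{equation}\label{m2}
x_0^\Delta=f(t,x_0),\qquad
x_i^\Delta=f(t,x_i)+\gamma(t)\sum_{\substack{0\le j\le N\\ j\ne i}}\omega_{ij}(x_j-x_i),\quad 1\le i\le N .
\end{equation}
A \emph{network} is a family of numbers $\omega_{ij}\ge0$ with $\omega_{ij}=\omega_{ji}$ for $i,j\ge1$. Its $N\times N$ matrix $B$ has entries $B_{ij}=-\omega_{ij}$ for $i\neq j$ and row sums $\omega_{i0}$.

If some $\omega_{i0}$ is positive, we put $\varepsilon_i=x_i-x_0$ and $w_i=f(t,x_i)-f(t,x_0)$. The \emph{spectrum} of the network is then that of $B$. Otherwise the network is \emph{leaderless}. We then subtract the averages over $i=1,\dots,N$ in place of $x_0$ and $f(t,x_0)$, and the spectrum is that of $B$ on $\one^\perp$. In both cases
\begin{equation}\label{err}
\varepsilon^\Delta=-\gamma(t)B\varepsilon+w,
\end{equation}
where $B$ acts on the index $i$.

\begin{definition}
A function $F$ (or $f$) is \emph{$\Lc$-Lipschitz} if it is measurable in $t$, $F(\cdot,0)$ is locally bounded, and $\|F(t,x)-F(t,y)\|\le\Lc\|x-y\|$ for all $t,x,y$.
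\end{definition}

\begin{definition}
Equation \eqref{m1} or \eqref{m2} is \emph{exponentially stable} if there are $K,\alpha>0$ such that every solution starting at any $s\in\T$ satisfies
\begin{equation}\label{es}
\|\varepsilon(t)\|\le Ke^{-\alpha(t-s)}\|\varepsilon(s)\|,\qquad t\ge s .
\end{equation}
\end{definition}

Unlike the notion used in \cite{OSZ}, this one is uniform in the initial time.

\begin{definition}
A \emph{weight} is a measurable function $\theta\colon\T\to\R$ bounded between two positive constants. For $\Lc\ge0$, it satisfies the \emph{Hardy inequality $H(\lambda,\Lc)$} if
\[
\Lc^2\int_{T_0}^{T}\theta\,\xi^2\,\Delta t\le\int_{T_0}^{T}\theta\,(\xi^\Delta+\gamma\lambda\xi)^2\,\Delta t,\qquad T_0=\min\T,
\]
for all $T\in\T$ and all locally Lipschitz $\xi\colon\T\to\R$ with $\xi(T_0)=0$.
\end{definition}

\section{Main results}
From now on
\[
\min\T=T_0,\qquad \sup\T=\infty,\qquad \mu(t)\le\mu^*<\infty,
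\]
and $\gamma$ is measurable and locally bounded. We say that a set $S\subset\R$ satisfies the \emph{growth condition} if for some $M\geq1$
\begin{equation}\label{gr}
|e_{-\gamma\lambda}(t,s)|\le Me^{M(t-s)},\qquad t\ge s,\ \lambda\in S .
\end{equation}
This is automatic if $\gamma$ and $S$ are bounded. It also holds if $\gamma\lambda\ge0$ and $\mu\gamma\lambda\le1$, as is assumed in \cite{OSZ}.

Suppose that \eqref{gr} holds on the spectrum of a symmetric operator $B$, and that $\|y^\Delta+\gamma By\|\le c\|y\|+u$ with a constant $c\ge0$ and a function $u\ge0$. Variation of constants and the Gr\"onwall inequality, applied to $e^{-M(t-s)}\|y(t)\|$, give
\begin{equation}\label{gw}
\|y(t)\|\le Me^{M(1+c)(t-s)}\Big(\|y(s)\|+\int_s^tu\,\Delta\tau\Big).
\end{equation}

The first lemma turns Hardy inequalities into decay.

\begin{lemma}\label{L1}
Let $S$ satisfy \eqref{gr} and let $0\le\Lc<\Lc'$. Let $\theta\colon\T\times S\to[\theta_-,\theta_+]\subset(0,\infty)$ be such that $\theta(\cdot,\lambda)$ satisfies $H(\lambda,\Lc')$ for every $\lambda\in S$. Let $B$ be a symmetric operator on a Euclidean space with spectrum in $S$. If \eqref{err} holds for $t\ge s$ and
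\begin{equation}\label{qc}
\|w\|\le\Lc\|\varepsilon\|,\qquad
\langle w,\theta(t,B)w\rangle\le\Lc^2\langle\varepsilon,\theta(t,B)\varepsilon\rangle,
\end{equation}
then \eqref{es} holds with $K,\alpha$ depending only on $M,\mu^*,\theta_\pm,\Lc,\Lc'$.
\end{lemma}

\begin{proof}
The constants $C$ below depend only on the listed quantities. By \eqref{gw},
\begin{equation}\label{loc}
\|\varepsilon(t)\|\le C\|\varepsilon(\tau)\|\quad\text{for } s\le\tau\le t\le\tau+2+\mu^* .
\end{equation}
For $0<\alpha\le1$ put $\chi(t)=\min\{1,t-s\}e^{\alpha(t-s)}$. Let $\xi=\chi\varepsilon$ for $t\ge s$ and $\xi=0$ for $t<s$. For $t\ge s$ the product rule gives
\[
\xi^\Delta+\gamma B\xi=\chi w+\chi^\Delta\varepsilon^\sigma .
\]
We have $0\le\chi^\Delta\le C$ for $t<s+1$ and $0\le\chi^\Delta\le C\alpha\chi$ for $t\ge s+1$. By \eqref{loc}, the norm of $\chi^\Delta\varepsilon^\sigma$ is at most $C\|\varepsilon(s)\|$ in the first range and at most $C\alpha\|\xi\|$ in the second.

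Write $[y]^2=\int_s^T\langle y,\theta(t,B)y\rangle\Delta t$. We add the Hardy inequalities for the coordinates of $\xi$ in an orthonormal eigenbasis of $B$ and use \eqref{qc}. This yields
\[
\Lc'[\xi]\le[\chi w]+[\chi^\Delta\varepsilon^\sigma]\le(\Lc+C\alpha)[\xi]+C\|\varepsilon(s)\| .
\]
Choose $\alpha$ with $C\alpha\le(\Lc'-\Lc)/2$ and let $T\to\infty$. Then $\int_s^\infty\|\xi\|^2\Delta t\le C\|\varepsilon(s)\|^2$.

If $t\ge s+2+\mu^*$, the set $\T\cap[t-1-\mu^*,t)$ has measure at least $1$. For $\tau$ in this set, \eqref{loc} gives $e^{\alpha(t-s)}\|\varepsilon(t)\|\le C\|\xi(\tau)\|$. Squaring and integrating in $\tau$ proves \eqref{es}. For smaller $t$ it follows directly from \eqref{loc}.
\end{proof}

Next we prove a converse. Fix $\Lc\ge0$, real numbers $\lambda_1,\dots,\lambda_n$, and positive numbers $\beta_{kj}$, where $1\le k\le m$ and $1\le j\le n$. For $\xi=(\xi_1,\dots,\xi_n)\in(\R^r)^n$ put
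\[
\|\xi\|_k^2=\sum_{j=1}^n\beta_{kj}\|\xi_j\|^2 .
\]
A \emph{trajectory} on $[s,t]$ is a Lipschitz function $\xi$ such that, almost everywhere on $[s,t)$,
\begin{equation}\label{tr}
\xi_j^\Delta=-\gamma\lambda_j\xi_j+w_j\quad(1\le j\le n),\qquad
\|w\|_k\le\Lc\|\xi\|_k\quad(1\le k\le m).
\end{equation}
It is \emph{scalar} if $r=1$.

\begin{lemma}\label{L2}
If $\{\lambda_1,\dots,\lambda_n\}$ satisfies \eqref{gr}, then at least one of the following holds.
\begin{itemize}
\item[(a)] There are weights $c_1,\dots,c_m$ and $\Lc'>\Lc$ such that $\theta_j=\sum_kc_k\beta_{kj}$ satisfies $H(\lambda_j,\Lc')$ for every $j$.
\item[(b)] There are points $s_1<t_1<s_2<t_2<\cdots$ of $\T$ with $t_\nu-s_\nu\to\infty$, and on each $[s_\nu,t_\nu]$ a scalar trajectory with $\|\xi(t_\nu)\|>\frac12\|\xi(s_\nu)\|$.
\end{itemize}
\end{lemma}

\begin{proof}
All constants in this proof are independent of $r$. Suppose that (b) fails. Then scalar trajectories satisfy $\|\xi(t)\|\le\frac12\|\xi(s)\|$ whenever both $s$ and $t-s$ are large. By \eqref{gw} they grow by a bounded factor on a bounded initial part of $\T$, and finitely many halvings compensate for this. Hence there is $R\ge1$ such that all scalar trajectories satisfy
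\begin{equation}\label{half}
\|\xi(t)\|\le\tfrac12\|\xi(s)\|\quad\text{whenever }t-s\ge R .
\end{equation}

\emph{Step 1: \eqref{half} holds for every $r$.} Let $\xi$ be a trajectory. Define $\tilde\xi_j(\tau)=\pm\|\xi_j(\tau)\|$, where the sign changes between $\tau$ and $\sigma(\tau)$ exactly when $1-\mu(\tau)\gamma(\tau)\lambda_j<0$. Since $\gamma$ is locally bounded, this happens finitely often on $[s,t]$. So $\tilde\xi_j$ is Lipschitz. Put $\tilde w_j=\tilde\xi_j^\Delta+\gamma\lambda_j\tilde\xi_j$. At a right-scattered point,
\[
\mu|\tilde w_j|=\big|\,\|\xi_j^\sigma\|-\|(1-\mu\gamma\lambda_j)\xi_j\|\,\big|\le\mu\|w_j\| .
\]
At a right-dense point $\tau$ where both derivatives exist, use the reverse triangle inequality in the same way for $\xi_j(\tau+h)$ and $(1-h\gamma(\tau)\lambda_j)\xi_j(\tau)$. Dividing by $h$ and letting $h\downarrow0$ gives $|\tilde w_j|\le\|w_j\|$ again. Thus $\tilde\xi$ is a scalar trajectory with the same norm as $\xi$.

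\emph{Step 2: an estimate for arbitrary inputs.} Let $w\colon\T\to(\R^r)^n$ be bounded and measurable, with bounded support. Let $\xi$ solve the equations in \eqref{tr} with $\xi(T_0)=0$; the inequalities in \eqref{tr} are not assumed. Put
\[
g_k=\Lc^2\|\xi\|_k^2-\|w\|_k^2,\qquad u=\Big(\sum_kg_k^-\Big)^{1/2},
\]
where $g_k^\pm\ge0$ are the positive and negative parts. Define
\[
\pi(t,y)=\min\Big\{1,\ \min_k\frac{\Lc\|y\|_k}{\|w(t)\|_k}\Big\}\,w(t),
\]
with $\pi=0$ when $w(t)=0$. Then $\|\pi(t,y)\|_k\le\Lc\|y\|_k$ for every $k$. The norms $\|\cdot\|_k$ are equivalent to $\|\cdot\|$, and $\|w\|_k-\Lc\|\xi\|_k\le u$. Therefore
\[
\|\pi(t,y)-\pi(t,y')\|\le C\|y-y'\|,\qquad \|w-\pi(t,\xi)\|\le Cu .
\]

Choose $T_0=\tau_0<\tau_1<\cdots$ in $\T$ with $R\le\tau_{i+1}-\tau_i\le R+\mu^*$, and put $u_i^2=\int_{\tau_i}^{\tau_{i+1}}u^2\Delta t$. On $[\tau_i,\tau_{i+1}]$ solve
\[
y_j^\Delta=-\gamma\lambda_jy_j+\pi_j(t,y),\qquad y(\tau_i)=\xi(\tau_i).
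\]
Then $y$ is a trajectory, and \eqref{gw} applied to $\xi-y$ gives $\|\xi-y\|\le Cu_i$. By Step 1 and \eqref{gw},
\[
\|\xi(\tau_{i+1})\|\le\tfrac12\|\xi(\tau_i)\|+Cu_i,\qquad
\sup_{[\tau_i,\tau_{i+1}]}\|\xi\|\le C(\|\xi(\tau_i)\|+u_i).
\]
Taking $\ell^2$ norms in $i$, we get $\int_\T\|\xi\|^2\Delta t\le C\int_\T u^2\Delta t<\infty$. Since $g_k^+\le C\|\xi\|^2$, there is $C_1\ge1$, independent of $w$ and $r$, with
\begin{equation}\label{key}
\int_\T\Big(\|\xi\|^2+\sum_kg_k^+\Big)\Delta t\le C_1\int_\T\sum_kg_k^-\,\Delta t .
\end{equation}

\emph{Step 3: separation.} The set $\mathcal K$ of all $c\in L^\infty(\T;\R^m)$ with $1\le c_k\le C_1$ is convex and weak-$*$ compact. Each $w$ from Step 2 defines a continuous affine function on it,
\[
J_w(c)=\int_\T\Big(\|\xi\|^2+\sum_kc_kg_k\Big)\Delta t .
\]
Take $c_k=1$ where $g_k\ge0$ and $c_k=C_1$ elsewhere. By \eqref{key}, this shows that $\min_{\mathcal K}J_w\le0$. Moreover, $J_{w\oplus w'}=J_w+J_{w'}$ and $J_{hw}=h^2J_w$ for $h\in\R$. So the functions $J_w$, with $r$ arbitrary, form a convex cone.

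We claim that some $c\in\mathcal K$ satisfies $J_w(c)\le0$ for all $w$. Otherwise, by compactness, finitely many of these functions, say $l$, are nowhere simultaneously nonpositive. They map $\mathcal K$ onto a compact convex set disjoint from $(-\infty,0]^l$. Strict separation gives a nonnegative combination of them that is positive on all of $\mathcal K$. This combination is again some $J_w$, a contradiction.

Finally, take a test function $\zeta$ for the Hardy inequality. Let $w_j=\zeta^\Delta+\gamma\lambda_j\zeta$ on $[T_0,T)$, and let $w$ vanish at later times and in the other coordinates. Then $J_w(c)\le0$ gives
\[
\int_{T_0}^T(1+\Lc^2\theta_j)\zeta^2\Delta t\le\int_{T_0}^T\theta_jw_j^2\,\Delta t .
\]
Hence (a) holds with $\Lc'^2=\Lc^2+1/\max_j\sup\theta_j$.
\end{proof}

These two lemmas settle the first model.

\begin{theorem}\label{T1}
Let $B$ be symmetric with eigenvalues $\lambda_1,\dots,\lambda_N$, and let $\Lc\ge0$. The following are equivalent.
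\begin{itemize}
\item[(i)] Equation \eqref{m1} is exponentially stable for every $\Lc$-Lipschitz $F$.
\item[(ii)] It is exponentially stable for every $\Lc$-Lipschitz $F$ of the form $A(t)x$.
\item[(iii)] The eigenvalues satisfy \eqref{gr}, and for some $\Lc'>\Lc$ a single weight satisfies $H(\lambda_i,\Lc')$ for all $i$.
\end{itemize}
In this case $K$ and $\alpha$ can be chosen independently of $F$.
\end{theorem}

\begin{proof}
Lemma~\ref{L1}, with $\theta$ independent of $\lambda$, shows that (iii) implies (i) and the last assertion. Clearly (i) implies (ii).

Assume (ii). The choice $A=0$ gives \eqref{gr}. Apply Lemma~\ref{L2} with $m=1$ and $\beta_{1j}=1$, and work in an orthonormal eigenbasis of $B$. Suppose that (b) holds. Put $A=w\xi^T/\|\xi\|^2$ at those points of the intervals $[s_\nu,t_\nu)$ where \eqref{tr} holds and $\xi\ne0$, and put $A=0$ elsewhere. Then $\|A\|\le\Lc$, and the trajectories from (b) solve \eqref{m1}. They violate \eqref{es} for any $K$ and $\alpha$. So (a) holds, which gives (iii).
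\end{proof}

\begin{remark}\rm
Suppose that $\gamma\ge0$, that $\lambda_1$ is the least eigenvalue, and that $\mu\gamma\lambda_i\le1$ for all $i$. Then $\|\varepsilon(t)\|\le e_{\Lc-\gamma\lambda_1}(t,s)\|\varepsilon(s)\|$, with equality for $F=\Lc x$ along the first eigenvector. So one mode decides. The common weight matters when different modes dominate at different times.
\end{remark}

\begin{remark}\rm
If $\T$ and $\gamma$ have a common period, the weight in (iii) can be taken periodic. Indeed, the weights with fixed bounds that satisfy the inequalities form a convex weak-$*$ compact set. The left shift by one period maps this set into itself, so it has a fixed point.

Suppose further that a period contains finitely many points and that every linear mode contracts over a period. After the sign change from Step 1, the map $w_i\mapsto\xi_i$ is a block Toeplitz operator with nonnegative entries. Its weighted norm equals that of the sum $R_i$ of its blocks. Thus (iii) becomes the finite system of linear matrix inequalities $\Lc^2R_i^T\Theta R_i\prec\Theta$ for a positive diagonal matrix $\Theta$.
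\end{remark}

For identical agents the Lipschitz condition restricts every pair of agents. To prove necessity we need networks with a spectral gap on which all these restrictions take one simple form. The next lemma provides them. Its counting argument for (C) is that of Zyablov and Pinsker \cite{ZP} for list decoding of random linear codes.

\begin{lemma}\label{L3}
Let $0<\rho<1$, $p_1,\dots,p_n\in(0,\rho)$ and $\eta>0$. There are a finite set $V$ with $|V|\ge2$, a symmetric stochastic matrix $P$ on $V$ whose spectrum on $\one^\perp$ lies in $[0,\rho]$, integers $k(u,v)\ge1$ for $u\ne v$, and unit vectors $\psi_j(u)$ in a Euclidean space, such that for all $j$
\begin{align}
\big|\langle\psi_j(u),\psi_j(v)\rangle-p_j^{\,k(u,v)}\big|&\le\eta\qquad(u\ne v),\label{gram}\\
\Big\|\sum_{v}P_{uv}\psi_j(v)-p_j\psi_j(u)\Big\|&\le\eta\qquad(u\in V).\label{eig}
\end{align}
\end{lemma}

\begin{proof}
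Fix $\max_jp_j<\rho_1<\rho_2<\rho$. Choose a prime $q$ and then an integer $R\geq 2$ such that
\[
q^{\rho_2-\rho_1}>2,\qquad q^{\rho-\rho_2}>2,\qquad 2/q<\eta^2,\qquad
(2q^{\rho_1-\rho_2})^Rq^{\rho_2}<1 .
\]
Let $\ell$ be large, let $r=\lceil\rho_2\ell\rceil$, and put $V=\mathbb F_q^{\,r}$. For $z\in\mathbb F_q^{\,\ell}$ let $|z|$ be the number of nonzero entries. Call $z$ \emph{light} if $|z|\le\rho_1\ell$. There are at most $2^\ell q^{\rho_1\ell}$ light vectors. We need an $r\times\ell$ matrix $G$ over $\mathbb F_q$ with three properties:
\begin{itemize}
\item[(A)] for every $y\ne0$, the row $y^TG$ has at most $\rho\ell$ zeros;
\item[(B)] $Gz\ne0$ for every light $z\ne0$;
\item[(C)] no $R$ linearly independent light vectors have the same image under $G$.
\end{itemize}
Choose $G$ uniformly at random. Then $y^TG$ is uniform, and the images of linearly independent vectors are independent and uniform. By the union bound, the three properties fail with probabilities at most
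\[
q^r2^\ell q^{-\rho\ell},\qquad 2^\ell q^{\rho_1\ell}q^{-r},\qquad
(2^\ell q^{\rho_1\ell})^Rq^{-r(R-1)} .
\]
All three tend to zero as $\ell\to\infty$. So such a matrix exists for large $\ell$, and we fix it.

Let $X$ be a uniformly chosen column of $G$, multiplied by an independent uniform element of $\mathbb F_q$. Put $P_{uv}=\Pr(X=v-u)$. This matrix is symmetric and stochastic. The characters $u\mapsto\exp(2\pi i\,y^Tu/q)$ form an eigenbasis, and the eigenvalue belonging to $y$ is the proportion of zeros in $y^TG$. By (A) it lies in $[0,\rho]$ for $y\ne0$.

Property (A) also shows that $G$ is onto. Put
\[
k(u)=\min\{|z|:Gz=u\},\qquad k(u,v)=k(u-v).
\]
Fix $j$ and write $p=p_j$. Let $Z\subset\{1,\dots,\ell\}$ contain each index independently with probability $p$, and let $W_Z$ be the span of the columns indexed by $Z$. Take orthonormal vectors $\mathbf e_{Z,U}$ indexed by the sets $Z$ and the cosets $U$ of $W_Z$. Define
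\[
\psi_j(u)=\sum_Z\sqrt{\Pr(Z)}\;\mathbf e_{Z,\,u+W_Z}.
\]
Then $\langle\psi_j(u),\psi_j(v)\rangle=\Gamma(u-v)$, where $\Gamma(u)=\Pr(u\in W_Z)$.

The event $u\in W_Z$ means that $Z$ contains the support of a solution of $Gz=u$. Fix a solution $z_0$ with $|z_0|=k(u)$. The set $Z$ contains its support with probability $p^{k(u)}$. By (B), every other solution satisfies $2|z|\ge|z-z_0|>\rho_1\ell$. By (C), at most $q^R$ solutions are light. Therefore
\[
0\le\Gamma(u)-p^{k(u)}\le\Pr(|Z|>\rho_1\ell)+q^Rp^{\rho_1\ell/2}=:\eta_\ell .
\]
Since $p<\rho_1$, we have $\eta_\ell\to0$. This proves \eqref{gram} for large $\ell$.

Let $X'$ be an independent copy of $X$. The square of the left side of \eqref{eig} equals
\[
\mathbb E\,\Gamma(X-X')-2p\,\mathbb E\,\Gamma(X)+p^2 .
\]
Always $\Gamma(X)\ge p$. With probability at least $1-2/q-1/\ell$ we have $X-X'=Gz$ with $|z|=2$. In that case $k(X-X')=2$ by (B), provided that $\rho_1\ell\ge3$. So the square is at most $\eta_\ell+2/q+1/\ell$, which is less than $\eta^2$ for large $\ell$.
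\end{proof}

Let $0<a<b$ and $\delta\in\{0,a\}$. Denote by $\mathcal N_\delta$ the class of networks with spectrum in $[a,b]$ and with $\omega_{i0}\ge\delta$ for all $i$. Thus $\mathcal N_0$ consists of all networks with spectrum in $[a,b]$, with or without a leader. In $\mathcal N_a$ every agent is linked to the leader with weight at least $a$.

A \emph{Bernstein weight} is a function
\begin{equation}\label{bw}
\theta(t,\lambda)=c_0(t)+\sum_{k=1}^mc_k(t)\big(1-p(\lambda)^k\big),\qquad
p(\lambda)=\frac{b-\lambda}{b-\delta},
\end{equation}
that is bounded between positive constants on $\T\times[a,b]$. Here $m$ is arbitrary and the $c_k\ge0$ are measurable. The terms $1-p(\lambda)^k$ are discrete versions of the functions $1-e^{-s\lambda}$, from which Bernstein functions are built. Define
\[
\Lambda_\delta=\sup\left\{\Lc\ge0:\ \begin{array}{l}\text{for some Bernstein weight $\theta$, the weight $\theta(\cdot,\lambda)$}\\ \text{satisfies $H(\lambda,\Lc)$ for every $\lambda\in[a,b]$}\end{array}\right\}.
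\]
We can now state the main theorem.

\begin{theorem}\label{T2}
Let $\gamma$ be bounded, $0<a<b$ and $\delta\in\{0,a\}$.
\begin{itemize}
\item[(i)] If $0\le\Lc<\Lambda_\delta$, then equation \eqref{m2} is exponentially stable for every network in $\mathcal N_\delta$, every dimension $d$ and every $\Lc$-Lipschitz $f$. The constants $K,\alpha$ do not depend on the network, on $d$ or on $f$.
\item[(ii)] If $\Lc>\Lambda_\delta$, then there are a network in $\mathcal N_\delta$, a dimension $d$ and an $\Lc$-Lipschitz $f$ for which equation \eqref{m2} is not exponentially stable. For $\delta=0$ this network is leaderless.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take a network in $\mathcal N_\delta$. Its matrix has $B_{ii}\le b$, since no eigenvalue exceeds $b$. So $p(B)=(bI-B)/(b-\delta)$ is symmetric with nonnegative entries. Its row sums are $(b-\omega_{i0})/(b-\delta)\le1$. Every power $Q=p(B)^k$ is therefore symmetric and nonnegative with row sums at most $1$, and
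\[
\langle y,(I-Q)y\rangle=\frac12\sum_{i,j}Q_{ij}\|y_i-y_j\|^2+\sum_i\Big(1-\sum_jQ_{ij}\Big)\|y_i\|^2 .
\]
In \eqref{err} we have $\|w_i-w_j\|\le\Lc\|\varepsilon_i-\varepsilon_j\|$. With a leader we also have $\|w_i\|\le\Lc\|\varepsilon_i\|$. Without one, the second sum vanishes, and $\|y\|^2=\frac1{2N}\sum_{i,j}\|y_i-y_j\|^2$ for $y$ of mean zero. In both cases \eqref{qc} holds for every Bernstein weight. Lemma~\ref{L1} gives the assertion.

(ii) Put $\gamma^*=\sup|\gamma|$ and fix $\Lc_1\in(\Lambda_\delta,\Lc)$. If $\delta=0$, let $\rho=1-a/b$ and $h_0=0$. If $\delta=a$, let $\rho=1-h_0$, where $h_0\in(0,1)$ is so small that $\Lc_1-\gamma^*bh_0>\Lambda_\delta$. Then choose $h>0$ with
\begin{equation}\label{ch1}
e^{-h/(1-\rho)}\big(\Lc_1-\gamma^*b(h+h_0)\big)>\Lambda_\delta .
\end{equation}
Choose $\eta>0$ so small that $\eta'=2\eta/(1-\rho)$ is less than $1$ and
\begin{equation}\label{ch2}
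\frac1{\sqrt{1-\eta'}}\Big(\Lc_1\sqrt{1+\eta'}+\frac{2\gamma^*b\eta}{\sqrt{1-\rho}}\Big)\le\Lc .
\end{equation}
Take $m$ with $\rho^m\le\eta$. Take $p_1,\dots,p_n\in(0,\rho)$ such that every point of $[0,\rho]$ is within $h$ of one of them. Apply Lemma~\ref{L2} with the constant $\Lc_1$ and with
\[
\lambda_j=b-(b-\delta)p_j,\qquad \beta_{kj}=1-p_j^k\ge1-\rho .
\]

\emph{Case (a) is impossible.} Suppose that it holds. Put $z(\lambda)=\rho(b-\lambda)/(b-a)$, which lies in $[0,\rho]$ for $\lambda\in[a,b]$, and
\[
\theta(t,\lambda)=\sum_{k=1}^mc_k(t)\big(1-z(\lambda)^k\big).
\]
This is a Bernstein weight. Indeed, $z=p$ if $\delta=0$. If $\delta=a$, then $z=\rho p$ and $1-z^k=(1-\rho^k)+\rho^k(1-p^k)$.

Given $\lambda\in[a,b]$, choose $j$ with $|z(\lambda)-p_j|\le h$. Then $|\lambda-\lambda_j|\le b(h+h_0)$. By the triangle inequality, $\theta_j$ satisfies $H(\lambda,\Lc_1-\gamma^*b(h+h_0))$. On $[0,\rho]$ we have
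\[
\Big|\frac{d}{dz}\log(1-z^k)\Big|\le\frac1{1-z}\le\frac1{1-\rho}.
\]
So $\theta(t,\lambda)/\theta_j(t)$ lies between $e^{-h/(1-\rho)}$ and $e^{h/(1-\rho)}$. It follows that $\theta(\cdot,\lambda)$ satisfies the Hardy inequality with the constant on the left of \eqref{ch1}. This contradicts the definition of $\Lambda_\delta$.

\emph{Hence (b) holds.} We realize its trajectories on a network. Take $V$, $P$ and $\psi_j$ from Lemma~\ref{L3}. Index the agents by $V$, and denote the leader by a separate index $\circ$. Put $\omega_{uv}=(b-\delta)P_{uv}$ and $\omega_{u\circ}=\delta$. Then $B=bI-(b-\delta)P$, and the network belongs to $\mathcal N_\delta$. On each of the intervals from (b) define
\[
x_u=\big(\xi_1\psi_1(u),\dots,\xi_n\psi_n(u)\big),\qquad
y_u=x_u^\Delta+\gamma\sum_{v\in V}B_{uv}x_v,\qquad x_\circ=y_\circ=0 .
\]
These vectors lie in one fixed space $\R^d$. The $j$th block of $y_u$ is
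\[
w_j\psi_j(u)+\gamma(b-\delta)\xi_j\Big(p_j\psi_j(u)-\sum_vP_{uv}\psi_j(v)\Big).
\]
By \eqref{eig}, $y_u$ is within $\gamma^*b\eta\|\xi\|$ of $(w_j\psi_j(u))_j$.

Let $u\ne v$ in $V$ and put $k=\min\{k(u,v),m\}$. By \eqref{gram}, $\frac12\|\psi_j(u)-\psi_j(v)\|^2$ is within $2\eta\le\eta'\beta_{kj}$ of $\beta_{kj}$. The same $k$ serves for all $j$. Hence \eqref{tr} gives
\begin{align*}
\|x_u-x_v\|&\ge\sqrt{2(1-\eta')}\,\|\xi\|_k,\\
\|y_u-y_v\|&\le\sqrt{2(1+\eta')}\,\Lc_1\|\xi\|_k+2\gamma^*b\eta\|\xi\| .
\end{align*}
Since $\|\xi\|\le\|\xi\|_k/\sqrt{1-\rho}$, condition \eqref{ch2} yields $\|y_u-y_v\|\le\Lc\|x_u-x_v\|$. Next, $\|x_u\|=\|\xi\|$, and the constraint with $k=m$ gives $\|w\|\le\Lc_1\|\xi\|/\sqrt{1-\eta}$. So \eqref{ch2} also yields $\|y_u\|\le\Lc\|x_u\|$.

Thus, for almost every $t$ in the intervals $[s_\nu,t_\nu)$, the map $x_u(t)\mapsto y_u(t)$, $u\in V\cup\{\circ\}$, is well defined and has Lipschitz constant at most $\Lc$. By Kirszbraun's theorem \cite{Ki}, it extends to a map $f(t,\cdot)\colon\R^d\to\R^d$ with the same bound.

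The extension can be chosen measurably in $t$. The maps $\phi$ with Lipschitz constant at most $\Lc$ and $\phi(0)=0$ form a compact metrizable space under locally uniform convergence. The function $\sum_u\|\phi(x_u(t))-y_u(t)\|$ is measurable in $t$ and continuous in $\phi$. Such a function has a measurable minimizer \cite[Theorem 18.19]{AB}. At all other times put $f=0$.

The functions $x_u$ now solve \eqref{m2} on each $[s_\nu,t_\nu]$, with the leader at the origin. If $\delta=a$, then $\|\varepsilon\|^2=|V|\,\|\xi\|^2$. If $\delta=0$, then $\|\varepsilon\|^2=\frac1{2|V|}\sum_{u,v}\|x_u-x_v\|^2$, which lies between two fixed positive multiples of $\|\xi\|^2$. In both cases $\|\varepsilon(t_\nu)\|>c\|\varepsilon(s_\nu)\|$ with $c>0$ independent of $\nu$. As $t_\nu-s_\nu\to\infty$, estimate \eqref{es} fails for all $K$ and $\alpha$.
\end{proof}

\begin{remark}\rm
Part (ii) concerns the whole class $\mathcal N_\delta$ and uses agents of large dimension. It does not assert necessity for a prescribed network or for scalar identical agents. For the class of all networks that have a leader and spectrum in $[a,b]$, the theorem places the threshold between $\Lambda_0$ and $\Lambda_a$. We do not determine it.
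\end{remark}

We can now compare the two models. Let $\Lambda_*$ be the supremum of those $\Lc$ for which \eqref{m1} is exponentially stable for all symmetric $B$, of any size, with spectrum in $[a,b]$ and all $\Lc$-Lipschitz $F$. Put $\Lambda_*=0$ if there is no such $\Lc$.

\begin{corollary}\label{C1}
If $\gamma$ is bounded, then
\[
\Lambda_*\le\Lambda_0\le(b/a)^{1/4}\Lambda_* .
\]
\end{corollary}

\begin{proof}
Let $\Lc<\Lambda_*$ and take a network in $\mathcal N_0$. Theorem~\ref{T1} gives a common weight for the points of its spectrum. Since $\|w\|\le\Lc\|\varepsilon\|$ in \eqref{err}, Lemma~\ref{L1} shows that \eqref{m2} is exponentially stable. By Theorem~\ref{T2}(ii), $\Lc\le\Lambda_0$.

Now let $\Lc<\Lambda_0$, and let $\theta$ be a corresponding Bernstein weight. For $\delta=0$, the function \eqref{bw} is nonnegative, nondecreasing and concave in $\lambda\in[0,b]$. Hence $\theta(t,\lambda)/\theta(t,\sqrt{ab})$ lies between $1$ and $\lambda/\sqrt{ab}$. For each $\lambda\in[a,b]$, these two bounds differ by a factor of at most $\sqrt{b/a}$. So the single weight $\theta(\cdot,\sqrt{ab})$ satisfies $H(\lambda,(a/b)^{1/4}\Lc)$ for all $\lambda\in[a,b]$. Theorem~\ref{T1} gives $(a/b)^{1/4}\Lc\le\Lambda_*$.
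\end{proof}

The exponent $1/4$ cannot be lowered, even for a constant gain.

\begin{example}\label{E1}\rm
Let
\[
\T=\bigcup_{n\ge0}\Big(5n+\big([0,1]\cup\{2,3\}\cup[4,5]\big)\Big),\qquad\gamma\equiv1,\qquad a=3,\quad b\ge4 .
\]
We show that, up to absolute constants,
\[
\Lambda_*\asymp b^{-1/2},\qquad\Lambda_0\asymp b^{-1/4}.
\]
By Corollary~\ref{C1}, it suffices to bound $\Lambda_*$ from above and $\Lambda_0$ from below. In this example $C$ denotes absolute constants.

Take $B=\operatorname{diag}(3,b)$ and $F=A(t)x$, where
\[
A(5n+1)=\begin{pmatrix}0&0\\ \Lc&0\end{pmatrix},\qquad
A(5n+3)=\begin{pmatrix}0&\Lc\\0&0\end{pmatrix},
\]
and $A=0$ at other times. The transition matrix over one period has trace
\[
-e^{-6}\big(8+\Lc^2(b-1)\big)-e^{-2b}(b-1)^3 .
\]
If $\Lc^2(b-1)>2e^6$, the trace is below $-2$, so some eigenvalue has modulus greater than $1$. Hence $\Lambda_*\le Cb^{-1/2}$.

For the other bound use the $5$-periodic function
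\[
\theta(t,\lambda)=
\begin{cases}
\lambda\,(1-t+1/b)^{-3/2},&0\le t<1,\\
\lambda\sqrt b,&t=1,\\
1,&t=2,3,\\
\sqrt b\,(t-4+1/b)^{3/2},&4\le t<5 .
\end{cases}
\]
It is a Bernstein weight because $\lambda=b(1-p(\lambda))$. Fix $\lambda\in[3,b]$ and put
\[
E(t)=\int_0^t\frac{e_{-\lambda}(t,\sigma(s))^2}{\theta(s,\lambda)}\,\Delta s .
\]
On $[0,1)$ we have $E\le C/\lambda$, while $\int_0^1\theta\,dt\le2\lambda\sqrt b$. Next we use
\[
\int_0^1e^{-2\lambda\tau}(\tau+1/b)^{3/2}d\tau\le C\lambda^{-5/2}
\]
and the recursion $E(t+1)=(\lambda-1)^2E(t)+1/\theta(t,\lambda)$ for $t=1,2,3$. They give
\[
E(1)\le C\lambda^{-7/2},\qquad E(2)\le C\lambda^{-3/2},\qquad E(3)\le C\lambda^{1/2},
\]
and $E(4+\tau)\le C\lambda^{5/2}e^{-2\lambda\tau}+2$ for $0\le\tau\le1$. Consequently
\[
\int_0^5\theta E\,\Delta t\le C\sqrt b,\qquad E(5)\le C .
\]
Splitting the integral at $t=1/2$, we also get $\int_0^5\theta\,e_{-\lambda}(t,0)^2\Delta t\le C\sqrt b$. Finally, $|e_{-\lambda}(5,0)|=(\lambda-1)^3e^{-2\lambda}\le\frac12$.

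Let $\xi^\Delta=-\lambda\xi+w$ with $\xi(0)=0$, and put $W_n^2=\int_{5n}^{5n+5}\theta w^2\Delta t$. By the Cauchy--Schwarz inequality,
\[
|\xi(5n+t)|\le|e_{-\lambda}(t,0)|\,|\xi(5n)|+E(t)^{1/2}W_n,\qquad 0\le t\le5 .
\]
Therefore
\[
|\xi(5n+5)|\le\tfrac12|\xi(5n)|+CW_n,\qquad
\int_{5n}^{5n+5}\theta\xi^2\Delta t\le C\sqrt b\,\big(\xi(5n)^2+W_n^2\big).
\]
Set $w=0$ from time $T$ on and sum over $n$. This gives the Hardy inequality with constant $b^{-1/4}/C$. Hence $\Lambda_0\ge b^{-1/4}/C$.
\end{example}

In Example~\ref{E1}, identical linear agents $f=A(t)x$ with $\|A\|\le1$ reach consensus for every $b$. Their modes decouple, and over one period the norm of each mode is multiplied by at most $\lambda^3e^{2-2\lambda}<\frac12$. So the linearized test overestimates the threshold for identical agents by a factor of order at least $b^{1/4}$. Any test that uses only the spectral interval and the Lipschitz constant of $F$ underestimates it by a factor of at least the same order.

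\end{document}
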